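# MENUS OF SCORE-BASED SAMPLING LAWS FOR CONSTRAINED SIMULATION OPTIMIZATION ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standard closed-form laws for selecting the best feasible system among $r$ simulated systems sample each competitor in proportion to a score that depends only on that competitor and on the best system. We ask how much of the optimal decay rate of the probability of false selection can be guaranteed when the user may choose among $d$ scores after seeing the whole problem. For static allocation with known, independent, light-tailed output distributions, the best menu of $d$ scores loses a worst-case factor of order $r^{1/(d+1)}$, uniformly in $r$ and $d$. For a fixed loss $L>1$, it is necessary and sufficient to have $(1+o(1))\log_L r$ scores. The lower bound holds for normal output with one constraint. For normal output without the constraint, $O(\log\log r)$ scores suffice, and this order is necessary when $L\le 1.05$.

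## 1 INTRODUCTION

In constrained simulation optimization on a finite set, a sampling budget is divided among $r$ systems in order to find the feasible system with the lowest mean objective. Hunter and Pasupathy (2010), extending Glynn and Juneja (2004), characterize the division that maximizes the decay rate of the probability of false selection. For normal output they also obtain a closed form by fixing the share of the best system and letting it tend to one. They close by asking whether some relaxation yields a general closed-form allocation.

Their closed form is a *score law*: each competitor's share is proportional to a number computed from that competitor and the best system alone. The unconstrained ratios of Chen et al. (2000) have the same form. So does the later SCORE framework, which covers general distributions and is optimal as $r\to\infty$ under regularity conditions (Pujowidianto et al. 2012, Pasupathy et al. 2014).

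A natural way to improve such a law is to give the score a tuning parameter with $d$ settings, and to choose the setting from the whole problem. We determine how far this can go, allowing arbitrary scores and the best possible choice among them. Table 1 summarizes the answer in the classification used by Hunter and Pasupathy (2010).

Table 1: Number of scores needed to guarantee a fraction $1/L$ of the optimal rate, for fixed $L>1$ and $r\to\infty$. The middle column is due to Szechtman and Yücesan (2008). The other entries are proved here.

| Output | Objective only | Constraint only | Objective and constraint |
|---|---|---|---|
| Normal | $O(\log\log r)$, tight if $L\le1.05$ | $1$ | $(1+o(1))\log_L r$ |
| Light-tailed | $(1+o(1))\log_L r$ | $1$ | $(1+o(1))\log_L r$ |

The closest published worst-case guarantees we know of concern the unconstrained problem. Garivier and Kaufmann (2016) show that inverse squared gaps determine the optimal normal rate within a factor of two when variances are equal. Russo (2020) shows that fixing the best system's share at one half, and optimizing the other shares exactly, also costs at most a factor of two. Another line of work bounds the cost of learning the allocation from data (Degenne 2023, Goldberger 2026, Li and Wan 2026). Here all distributions are known, and the loss comes from the form of the law.

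Three ideas are borrowed from other areas. Measuring global information by the size of a menu follows advice complexity (Boyar et al. 2017). The grids in Section 3.1 are in the spirit of the shifting technique of Hochbaum and Maass (1985). Section 4.1 uses set families with small intersections, as in Nisan and Wigderson (1994).

### 1.1 Problem Statement

System $i$ has output $(H_i,G_i)$ with mean $(h_i,g_i)$ and is feasible if $g_i\ge\gamma$. At least two systems are feasible. System 1 is the unique feasible minimizer of $h_i$, and $g_1>\gamma$. The other systems are its *competitors*.

A fraction $\alpha_i$ of the budget goes to system $i$, and selection is by sample means. Let $z(\boldsymbol\alpha)$ be the decay rate of the probability of false selection, and let $z^*$ be its maximum over allocations.

A *score* $\varphi$ is any map from the output distributions of system 1 and of a competitor $i$ to a number $\varphi_i\in(0,\infty)$. It may depend on $r$ and $\gamma$, and no regularity is required. Let $z_\varphi$ be the supremum of $z(\boldsymbol\alpha)$ over the allocations
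$$\alpha_i=(1-\alpha_1)\frac{\varphi_i}{\sum_{j\ne1}\varphi_j}\quad(i\neq 1),\qquad 0<\alpha_1<1 .$$

A *menu* is a list of scores $\varphi^1,\dots,\varphi^d$ fixed before the instance is given. Its *loss* on an instance is $z^*/\max_\ell z_{\varphi^\ell}\ge 1$. For a given class of instances with $r$ systems, we study

- $\mathcal L(r,d)$, the infimum of the worst-case loss over menus of $d$ scores, and
- $D(r,L)$, the smallest size of a menu whose loss never exceeds $L$.

### 1.2 Organization

Section 2 states the assumptions and restates rates as budgets. Section 3 bounds $\mathcal L(r,d)$ from both sides. Section 4 treats the normal instances for which much smaller menus suffice, and Section 5 concludes.

## 2 PRELIMINARIES

We partition the competitors as Hunter and Pasupathy (2010) do. The set $\Gamma$ holds the feasible ones, $\mathcal S_b$ the infeasible ones with $h_i\le h_1$, and $\mathcal S_w$ the infeasible ones with $h_i>h_1$. Our assumptions are theirs, specialized to independent replications.

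**Assumption 1.** *Replications are independent and identically distributed, and the $2r$ outputs are mutually independent.*

**Assumption 2.** *Each output is nondegenerate, and its log-moment generating function $\Lambda$ is steep and finite near zero. The interior of the range of $\Lambda'$ contains $h_1,\dots,h_r$ for each objective output, and contains $\gamma$ for each constraint output.*

Let $I_i$ and $J_i$ be the Cramér rate functions of $H_i$ and $G_i$. Theorem 1 of Hunter and Pasupathy (2010), proved in Hunter and Pasupathy (2013), states that
$$z(\boldsymbol\alpha)=\min\Big\{\alpha_1J_1(\gamma),\ \min_{i\ne1}f_i(\alpha_1,\alpha_i)\Big\},\tag{1}$$
where
$$f_i(t,a)=\mathbb I(h_i>h_1)\min_{h_1\le x\le h_i}\{tI_1(x)+aI_i(x)\}+\mathbb I(g_i<\gamma)\,aJ_i(\gamma).$$
In the unconstrained problem, every system is feasible and the term $\alpha_1J_1(\gamma)$ is absent. Every proof below remains valid without that term.

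Each $f_i$ is continuous, nondecreasing and homogeneous of degree one. Define the *demand* of competitor $i$ by
$$a_i(t)=\inf\{a\ge0: f_i(t,a)\ge1\},$$
with $\inf\emptyset=\infty$. It is nonincreasing in $t$. Taking $x=h_1$ in $f_i$ shows that
$$a_i(t)\ge b_i:=\big[\mathbb I(h_i>h_1)I_i(h_1)+\mathbb I(g_i<\gamma)J_i(\gamma)\big]^{-1}>0.\tag{2}$$
The closed form of Hunter and Pasupathy (2010), and SCORE in this model, correspond to $\varphi_i=b_i$.

A *plan* is a vector $(t,x_2,\dots,x_r)$ with $t\ge1/J_1(\gamma)$ and $x_i\ge a_i(t)$ for all $i\ne 1$. Its *cost* is the sum of its entries. A *$\varphi$-plan* is a plan with $x_i=\lambda\varphi_i$ for a common $\lambda>0$.

By (1) and homogeneity, $T^*=1/z^*$ is the least cost of a plan, and $1/z_\varphi$ is the infimum cost of a $\varphi$-plan. Loss is therefore a ratio of costs. We fix an optimal plan, call its first entry $u$, and write
$$T^*=u+s,\qquad s=\sum_{i\ne1}a_i(u).$$

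For normal output with $\operatorname{Var}H_i=\sigma_i^2$ and $h_i>h_1$,
$$f_i(t,a)=\frac1{\tau_i/t+B_i/a}+\mathbb I(g_i<\gamma)\,aJ_i(\gamma),\qquad \tau_i=\frac{2\sigma_1^2}{(h_i-h_1)^2},\quad B_i=\frac{2\sigma_i^2}{(h_i-h_1)^2}.\tag{3}$$

In every instance that we construct, $H_1\sim N(0,1)$, and each feasible system has $G_i\sim N(\gamma+2,1)$. Thus $1/J_1(\gamma)=1/2$, and a score becomes a function of the competitor alone. We write $[\tau]$ for the feasible competitor with $H\sim N(\sqrt{2/\tau},1)$. It has $b=\tau$, and its demand is $\tau/(1-\tau/t)$ for $t>\tau$ and infinite otherwise.

## 3 WORST-CASE LOSS OF A MENU

### 3.1 A Menu of Periodic Scores

Sampling in proportion to $a_i(u)$ is optimal, but $u$ depends on the whole instance and has unbounded range. We show that it is enough to know a rounded logarithm of the relevant scale modulo $d$. Demands from other scales in the same residue class are capped so that they add little cost.

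**Lemma 1.** *For all $r\ge2$ and $d\ge1$, some menu of $d$ scores has loss at most $(4r(d+1)^2)^{1/(d+1)}$ on every instance satisfying Assumptions 1 and 2.*

*Proof.* Let $q=(r(d+1)^2)^{1/(d+1)}$ and $p=\frac34(q-1)$. For $\ell=1,\dots,d$, define
$$\varphi_i^\ell=\sup\big\{\min(a_i(q^j),\,q^j/p):\ j\in\mathbb Z,\ j\equiv\ell \pmod d\big\}.$$

Given an instance, put $v=u+s(q-1)/q$, so that $qv+s=qT^*$. Let $t=q^j$ be the power of $q$ in $[v,qv)$, and take $\ell\equiv j\pmod d$. Since $t\ge u$, we have $\sum_i a_i(t)\le s$. Grid points at or above $t$ contribute at most $a_i(t)$ to the supremum, and those below $t$ contribute at most $t/(pq^d)$. Hence
$$\min(a_i(t),t/p)\le\varphi_i^\ell\le a_i(t)+\frac{t}{pq^d}.\tag{4}$$
The same bounds at any grid point above $u$ show that all $d$ scores are positive and finite.

Let $\lambda=\max(1,ps/t)$. By (4), $\lambda\varphi_i^\ell\ge\min(a_i(t),s)=a_i(t)$. So $t$ and $\lambda$ define a $\varphi^\ell$-plan, whose cost is at most
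$$t+\lambda s+\frac{r\lambda t}{pq^d}.\tag{5}$$

We claim that $t+\lambda s=\max(t+s,\ t+ps^2/t)\le qT^*$. The first expression is at most $qv+s=qT^*$. The second is convex in $t$, so it suffices to check $t=v$ and $t=qv$. From $v\ge s(q-1)/q$ we get $ps^2/v\le\frac34qs$. Since $(q-1)/q\le q/4$,
$$v+\frac{ps^2}{v}\le u+qs\le qT^*,\qquad qv+\frac{ps^2}{qv}\le qv+\tfrac34s\le qT^*.$$
This proves the claim. Also $\lambda t=\max(t,ps)\le qT^*$. By (5), the loss is at most $q\,(1+r/(pq^d))$.

Finally, $q^{d+1}\ge4\ge(1+1/d)^{d+1}$, so $q/(q-1)\le d+1$. Therefore
$$\frac r{pq^d}=\frac{4q}{3(q-1)(d+1)^2}\le\frac4{3(d+1)}.$$
The loss raised to the power $d+1$ is thus at most $e^{4/3}q^{d+1}<4r(d+1)^2$. ∎

### 3.2 A Lower Bound for Every Menu

A system in $\mathcal S_w$ can be ruled out either as infeasible or as inferior. If its objective has little noise, the first route requires sampling the system itself, and the second requires sampling system 1. The two kinds of effort then act as substitutes. A feasible system with a very skewed objective behaves in the same way.

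**Lemma 2.** *Let $A,\tau>0$, and fix finitely many points $(t,a)\in(0,\infty)^2$ with $t/\tau+a/A>1$. There is a competitor with $f\ge1$ at these points and*
$$f(t,a)\le t/\tau+a/A\quad\text{for all }t,a>0.\tag{6}$$
*It can be chosen normal and in $\mathcal S_w$. It can instead be chosen feasible and consistent with Assumption 2.*

*Proof.* In each case we give a family that satisfies (6) and along which $f(t,a)\to t/\tau+a/A$ pointwise. Let $x_0=\sqrt{2/\tau}$.

For the first case, take $H\sim N(x_0,B/\tau)$ and $G\sim N(\gamma-\sqrt{2/A},1)$. By (3), $f(t,a)=(\tau/t+B/a)^{-1}+a/A$. Now let $B\downarrow0$.

For the second case, take $H=x_0+MV+\delta V'$, where $V$ is Poisson with mean $1/A$ and $V'$ is an independent standard normal variable. Then
$$\Lambda(\theta)=\theta x_0+(e^{M\theta}-1)/A+\delta^2\theta^2/2$$
is finite everywhere, and $\Lambda'$ has range $\mathbb R$. Since $\Lambda(\theta)\ge\theta x_0-1/A$, we have $I(x_0)\le1/A$. Taking $x=x_0$ in the definition of $f$ gives (6).

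For all $x$ and $\theta$, we have $tI_1(x)\ge\theta x-\theta^2/(2t)$ and $aI(x)\ge-\theta x-a\Lambda(-\theta/a)$. Adding these with $\theta=tx_0$ gives
$$f(t,a)\ge\frac t\tau+\frac aA\big(1-e^{-Mtx_0/a}\big)-\frac{\delta^2t^2x_0^2}{2a}.$$
Now let $M\to\infty$ and $\delta\downarrow0$. ∎

We place such systems at geometrically increasing scales. Each needs a large score at its own scale, but needs almost no sampling at later scales. Copies of earlier systems therefore force a score to grow each time it is used, while one fixed system limits its total growth.

**Lemma 3.** *Suppose a menu of $d$ scores has loss at most $L_0$ on all normal instances with $r$ systems, or on all instances with $r$ systems that are all feasible. Then $L_0^{d+1}\ge r/(4(d+1)^2)$.*

*Proof.* Since $L_0\ge1$, we may assume $r>4(d+1)^2$. Fix $L>L_0$, and choose $\eta>0$ with $(1+2\eta)L_0<L$. Put
$$m=\Big\lfloor\frac{r-3}d\Big\rfloor\ge1,\qquad\beta=\frac d{d+1},\qquad\rho=\frac L\beta,\qquad A_k=(1-\beta)\rho^k,\qquad\tau_k=L\rho^k=\beta\rho^{k+1}.$$

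For each $k\ge1$, Lemma 2 provides a competitor $X_k$ of the appropriate kind whose function $f^{(k)}$ satisfies (6) with parameters $A_k,\tau_k$, and also
$$f^{(k)}(\beta\rho^k,A_k)\ge1,\qquad f^{(k)}\big((1+\eta)\tau_k,\ \eta/r\big)\ge1.\tag{7}$$
Let $X_0=[\zeta]$, with $\zeta$ so small that its demand at $t=1/2$ is at most $\eta/r$. Define
$$\psi_\ell(k)=\max_{0\le j\le k}\varphi^\ell(X_j).$$

For $k\ge1$, let instance $P_k$ consist of system 1 and the following competitors:

- one copy of $X_k$;
- for each $\ell$, $m$ copies of a system among $X_0,\dots,X_{k-1}$ that attains $\psi_\ell(k-1)$;
- copies of $X_0$ in the remaining $r-2-dm\ge1$ places.

In particular, $P_k$ has at least two feasible systems.

Give $(1+\eta)\beta\rho^k$ to system 1, $A_k$ to $X_k$, and $\eta/r$ to every other competitor. This is a plan by (7), because $\beta\rho^k\ge1/2$ and $\beta\rho^k\ge\tau_j$ for $1\le j<k$. Hence $T^*\le(1+2\eta)\rho^k$. By hypothesis, for some $\ell$ there is a $\varphi^\ell$-plan of cost at most $L\rho^k=\tau_k$. We say that $\ell$ *serves* $k$.

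Let $t$ and $\lambda$ describe that plan, and let $\Phi$ be the sum of the $\varphi^\ell$-scores in $P_k$. Then $t+\lambda\Phi\le\tau_k$, and (6) gives
$$\lambda\varphi^\ell(X_k)\ge\frac{A_k}{\tau_k}(\tau_k-t)\ge\frac{A_k}{\tau_k}\,\lambda\Phi\ge\frac{A_k}{\tau_k}\,\lambda m\,\psi_\ell(k-1).$$
With $R=m(1-\beta)/L$, it follows that
$$\psi_\ell(k)\ge R\,\psi_\ell(k-1)\quad\text{whenever }\ell\text{ serves }k.\tag{8}$$

Some system in $P_k$ has score $\psi_\ell(k)$, so $\lambda\psi_\ell(k)\le L\rho^k$. The instance also contains $X_0$, so $\lambda\psi_\ell(0)\ge\zeta$ by (2). Thus
$$\psi_\ell(k)\le (L\rho^k/\zeta)\,\psi_\ell(0)\quad\text{whenever }\ell\text{ serves }k.\tag{9}$$

We claim that $R\le\rho^d$. This is clear if $R\le1$, so suppose $R>1$. For any $N$, some $\ell$ serves at least $N/d$ of the indices $1,\dots,N$. Apply (8) at each of them and (9) at the last of them. Since $\psi_\ell$ is nondecreasing, we obtain $R^{N/d}\le L\rho^N/\zeta$. Taking $N$th roots and letting $N\to\infty$ proves the claim.

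The claim rearranges to
$$L^{d+1}\ge m(1-\beta)\beta^d\ge \frac{m}{e(d+1)}.$$
Since $r>4(d+1)^2$, we have $m\ge(r-2-d)/d\ge13r/(16d)$. As $13/(16e)>1/4$, letting $L\downarrow L_0$ completes the proof. ∎

Lemmas 1 and 3 together give the main result.

**Theorem 1.** *Consider any class of instances satisfying Assumptions 1 and 2 that contains all normal instances, or all instances in which every system is feasible. For all $r\ge2$ and $d\ge1$,*
$$\frac r{4(d+1)^2}\le\mathcal L(r,d)^{d+1}\le4r(d+1)^2 .$$

So $\mathcal L(r,d)$ is within a factor $(2d+2)^{2/(d+1)}$ of $r^{1/(d+1)}$. This factor is at most 4 and tends to 1 as $d$ grows. Two scores lose order $r^{1/3}$, three lose order $r^{1/4}$, and no fixed number gives a bounded loss.

**Corollary 1.** *For the classes in Theorem 1 and fixed $L>1$, we have $D(r,L)=\log_Lr+O(\log\log r)$ as $r\to\infty$.*

*Proof.* If $d+1=\lceil\log_Lr+3\log_L\log r\rceil$, then $L^{d+1}\ge4r(d+1)^2$ for large $r$. Lemma 1 then gives the upper bound. In particular, $D=D(r,L)$ is $O(\log r)$. Lemma 3 gives $D+1\ge\log_Lr-\log_L(4(D+1)^2)$, which is the lower bound. ∎

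Equivalently, the scores must share $\log_2\log_Lr+o(1)$ bits of information about the instance, even though $\alpha_1$ is already optimized separately.

## 4 SMALLER MENUS FOR NORMAL OUTPUT

The normal instances in Lemma 3 contain systems in $\mathcal S_w$ whose objective variance is far below that of system 1. We now show that this feature is essential. For $\kappa\ge1$, let $\mathcal N_\kappa$ be the class of normal instances in which
$$\sigma_1^2\le\kappa\sigma_i^2\quad\text{for all }i\in\mathcal S_w.$$
This class contains every normal instance with $\mathcal S_w=\emptyset$, whatever the variances.

### 4.1 A Menu Built from Random Sets

On $\mathcal N_\kappa$, a competitor needs noticeably more than $b_i$ at only a bounded number of relevant scales. One score can then cover many scales, provided the menu contains another choice whenever two of those scales conflict.

**Lemma 4.** *Fix $\kappa\ge1$ and $0<\varepsilon\le1$. Some menu of $O(\log\log r)$ scores has loss at most $1+6\varepsilon$ on $\mathcal N_\kappa$. The implied constant depends only on $\kappa$ and $\varepsilon$.*

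*Proof.* Let $w_i=b_i\sigma_1^2/\sigma_i^2$ for $i\in\Gamma\cup\mathcal S_w$, and let $w_i=0$ for $i\in\mathcal S_b$. We first note that
$$a_i(t)\le\frac{b_i}{1-w_i/t}\qquad(t>w_i).\tag{10}$$
For $i\in\mathcal S_b$, this holds because $a_i(t)=b_i$. Otherwise, let $a$ be the right side of (10). Then $\tau_i/t+B_i/a=B_i/b_i$ and $a\ge b_i$, so (2) and (3) give $f_i(t,a)\ge1$.

For $i\in\Gamma$, we have $w_i=\tau_i<u$, because $a_i(u)$ is finite. For $i\in\mathcal S_w$, we have $w_i\le\kappa b_i$. In all cases $w_i\le\kappa T^*$.

*Critical scales.* Put $t_j=(1+\varepsilon)^j$ and $K=2\kappa/\varepsilon$. Define
$$C_i=\{j\in\mathbb Z:\ \varepsilon\max(b_i,\,w_i/\kappa)\le t_j\le2w_i/\varepsilon\}.$$
Then $|C_i|\le W:=1+\log(2\kappa/\varepsilon^2)/\log(1+\varepsilon)$.

Let $t^*=t_{j^*}$ be the least grid point that is at least $u+\varepsilon T^*$. It satisfies
$$\max\{(1+\varepsilon)u,\ \varepsilon T^*\}\le t^*\le u+3\varepsilon T^*\le4T^*.$$
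We claim that, for every $i$,
$$a_i(t^*)\le(1+\varepsilon)b_i,\qquad\text{or else}\qquad j^*\in C_i\ \text{ and }\ a_i(t^*)\le Kb_i.\tag{11}$$

If $t^*\ge2w_i/\varepsilon$, the first alternative follows from (10). Otherwise $j^*\in C_i$, since $t^*\ge\varepsilon T^*\ge\varepsilon\max(b_i,w_i/\kappa)$. Two cases remain.

- If $t^*\ge(1+\varepsilon)w_i$, then (10) gives $a_i(t^*)\le2b_i/\varepsilon\le Kb_i$.
- If $t^*<(1+\varepsilon)w_i$, then $w_i>u$, so $i\in\mathcal S_w$. Hence $a_i(t^*)\le T^*\le t^*/\varepsilon\le2w_i/\varepsilon\le Kb_i$.

This proves (11).

*The menu.* Let $N$ be the least integer with $(1+\varepsilon)^N\ge4Kr/\varepsilon^2$. Let $\theta=\varepsilon/(4KW)$, and let $d$ be the least integer greater than $\theta^{-4}\log N$. Thus $d=O(\log\log r)$.

There are sets $E_1,\dots,E_d$ of residues modulo $N$ such that each residue lies in at least $\theta d/2$ sets, and each pair of distinct residues lies in at most $2\theta^2d$ sets. To see this, put each residue in each set independently with probability $\theta$. Since $\theta\le1/2$, Hoeffding's inequality bounds the failure probability of each condition by $e^{-2\theta^4d}<N^{-2}$. There are at most $N^2$ conditions, so with positive probability all hold.

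Regard each $E_\ell$ as a periodic subset of $\mathbb Z$, and define
$$\varphi_i^\ell=\max\Big(\{(1+\varepsilon)b_i\}\cup\{\min(a_i(t_j),Kb_i):j\in E_\ell\cap C_i\}\Big).$$

*The cost.* Choose $\ell$ uniformly among the indices with $j^*\in E_\ell$. By (11), $(t^*,\varphi^\ell_2,\dots,\varphi_r^\ell)$ is a plan. We always have $\varphi_i^\ell\le Kb_i$. We also have $\varphi_i^\ell\le(1+\varepsilon)a_i(u)$ unless $E_\ell\cap C_i$ contains some $j<j^*$.

If $C_i$ contains some $j\le j^*-N$, then $Kb_i\le Kt_j/\varepsilon\le\varepsilon T^*/r$. Such competitors cost at most $\varepsilon T^*$ in total.

For any other competitor, each $j\in C_i$ below $j^*$ differs from $j^*$ modulo $N$. It therefore belongs to $E_\ell$ with probability at most $4\theta$. The expected cost of the plan is at most
$$t^*+(1+\varepsilon)s+\varepsilon T^*+4\theta WK\sum_{i\ne1}b_i\le(1+6\varepsilon)T^*.$$
Some $\ell$ does at least as well as this average. ∎

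### 4.2 A Matching Lower Bound

A finite menu must treat some two scales alike. An instance containing both scales can require them to be treated differently.

**Lemma 5.** *If $r\ge100^{2^d+1}$, every menu of $d$ scores has loss greater than $1.05$ on some normal instance with unit variances in which all systems are feasible.*

*Proof.* Let $\nu_\ell(k)=\varphi^\ell([100^k])/100^k$. Assign to each $k\in\{1,\dots,2^d+1\}$ the set
$$\{\ell:\ \nu_\ell(k)\ge\tfrac43\nu_\ell(k-1)\}.$$
Two indices $k<k'$ receive the same set $F$. With $U=100^{k'}$, take the following groups of competitors:

- (a) one copy of $[U]$;
- (b) 100 copies of $[U/100]$;
- (c) $100^{k'-k}$ copies of $[100^k]$;
- (d) one copy of $[100^{k-1}]$.

Together with system 1, these are at most $103+100^{2^d}\le r$ systems. Fill the remaining places with copies of $[10^{-4}U/r]$.

The parameters $\tau$ of the competitors outside group (a) are each at most $U/100$, and they sum to at most $2.0002U$. Taking $t=2U$ gives
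$$T^*\le4U+2.0002U/0.995<6.02U.$$

Now consider any $\varphi^\ell$-plan. Groups (a), (b) and (c) receive
$$x=\lambda\nu_\ell(k')U,\qquad\lambda\nu_\ell(k'-1)U,\qquad\lambda\nu_\ell(k)U,$$
respectively. By (2), $\lambda\nu_\ell(j)\ge1$ for every type $[100^j]$ that is present. Group (a) requires $U/t+U/x\le1$, so the Cauchy–Schwarz inequality gives $t+cx\ge(1+\sqrt c)^2U$ for every $c>0$.

If $\ell\in F$, group (c) receives at least $\frac43\lambda\nu_\ell(k-1)U\ge\frac43U$. The cost is then at least $4U+U+\frac43U=\frac{19}3U$.

If $\ell\notin F$, group (b) receives at least $\frac34x$. The cost is then at least $(1+\sqrt{7/4})^2U+U>\frac{19}3U$.

Hence the loss is at least $(19/3)/6.02>1.05$. ∎

Lemmas 4 and 5 yield the remaining entry of Table 1.

**Theorem 2.** *Fix $\kappa\ge1$ and $L>1$. On $\mathcal N_\kappa$, and on the unconstrained normal instances, $D(r,L)=O(\log\log r)$ as $r\to\infty$. If $L\le1.05$, then $D(r,L)=\Theta(\log\log r)$ on both classes.*

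The influence of $\mathcal S_w$ can already be seen in the original closed form.

**Example 1.** *The score $\varphi_i=b_i$ with normal output.*

Suppose $\mathcal S_w=\emptyset$. Then $w_i<u$ for all $i$, so (10) shows that $t=2u$ and $\lambda=2$ define a plan. Its cost is at most $2T^*$. One score thus suffices in the unconstrained case when $L\ge2$, and some restriction on $L$ is needed in the second part of Theorem 2.

Now let $r=3$. Take system 2 to be $[1]$, and take system 3 in $\mathcal S_w$ with $J_3(\gamma)=1$, $\tau_3=M$ and $B_3=1/M$. The vector $(2,2,1)$ is a plan, so $T^*\le5$. Every plan has $x_3\ge1-t/M$ by (3). A $\varphi$-plan also has $x_2=x_3b_2/b_3=(M+1)x_3$, so its cost is at least $t+Mx_3\ge M$. The loss is therefore at least $M/5$, which is unbounded even though $\alpha_1$ is chosen optimally.

## 5 CONCLUDING REMARKS

Hunter and Pasupathy (2010) observe that adding a constraint leaves the exact allocation problem a concave program of comparable difficulty. For approximation by scores, the constraint matters. With normal output and a fixed loss $1<L\le1.05$, it raises the required number of scores from order $\log\log r$ to $(1+o(1))\log_Lr$. No relaxation that ends in a bounded number of scores can guarantee a fixed fraction of the optimal rate on all constrained normal problems.

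These bounds concern the form of the law and do not imply computational hardness. Indeed, the exact optimum can be found by minimizing $t+\sum_ia_i(t)$ over $t\ge1/J_1(\gamma)$. The bounds are also worst-case statements about instances that span many scales, so they are compatible with the limit theorems for SCORE.

We have not determined the exact dependence on $d$ in Theorem 1. For unconstrained normal output, the threshold loss above which a menu of bounded size exists lies between $1.05$ and $2$, and its value remains open.
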